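# Existence of Higher Order Weak Epiderivatives along Chords and Applications to Duality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine up to which order the weak epiderivatives of a cone-convex map can exist along all chords of its graph. The maps are continuous, compact-valued and defined on a whole normed space, and none of their scalarizations is affine. The ordering cone is a closed pointed convex cone with interior points in a Banach space. For $m$ not exceeding the dimension of the domain, a single-valued map can reach order $m$ if and only if some linear section through the interior of the cone is isomorphic to the cone of $m\times m$ positive semidefinite matrices. If the image space is finite-dimensional and $m\ge2$, such a map must have polynomial scalarizations, with a sharp bound on their degree. In the least possible dimension $m(m+1)/2$ it is $x\mapsto xx^T$, up to linear maps and an affine term. For set-valued maps, where a value may be selected at each point, and semialgebraic cones, the largest possible order is the dimension of the union of the extreme rays of the dual cone. We apply these results to higher order Mond-Weir and Wolfe type duality.

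**Keywords:** Higher order weak epiderivative; Weak domination property; Cone-convex map; Positive semidefinite cone; Higher order duality.

## 1 Introduction

Epiderivatives of set-valued maps are obtained from tangent sets to the epigraph. The contingent epiderivative is due to Jahn and Rauh [2]. Because it often fails to exist, Chen and Jahn [3] used the minimal points of the fibres of the contingent cone, and Jahn and Khan [4] used their weakly minimal points. The higher order tangent sets of [1] were applied to set-valued optimization by Li, Teo and Yang [5] and by Li and Chen [6]. Chen, Li and Teo [7] then defined weak epiderivatives of every order $m$ and built Mond-Weir and Wolfe type dual problems on them. Their theorems for convex problems use *chord directions*, which lead from the base point to $m-1$ points of the epigraph, and assume a weak domination property. Modified epiderivatives were later studied by Wang and Li [8] and by Wang and Yu [9].

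As far as we know, it has not been asked which maps have weak epiderivatives of order $m$ along all chords. The existence theorem of [7] needs minorized fibres, and for a single-valued convex map it covers only chords along which the map is affine (Remark 3.1). Maps with an affine scalarization have weak epiderivatives of every order, and we call them degenerate. Our question is the following.

*Given the ordering cone $C$, up to which order can a nondegenerate $C$-convex map have weak epiderivatives along all chords?*

We consider continuous compact-valued maps defined on a whole normed space of dimension at least $m$, and closed pointed convex cones with interior points in a Banach space. For single-valued maps, order $m$ is possible exactly when $C$ has a section through its interior isomorphic to the cone of $m\times m$ positive semidefinite matrices. Moreover, although no smoothness is assumed, order two already forces polynomial scalarizations when the image space is finite-dimensional. For set-valued maps we allow a value to be selected at each of the $m$ points. We then obtain a necessary condition for all finite-dimensional cones and a complete answer for semialgebraic cones. Tangent directions which are not chords are not considered.

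Geometrically, the question is whether any $m$ points of the graph lie on a common supporting hyperplane of the epigraph. It is therefore related to the neighborly embeddings of Kalai and Wigderson [10], where the hyperplane may touch only at the given points, and to the Terracini convex cones of Saunderson and Chandrasekaran [11]. The map $x\mapsto xx^T$ is a standard example of a cone-convex map; see Gissler and Hoheisel [12]. Our results show that its cone occurs in every nondegenerate single-valued example.

Section 2 contains the notation and a formula for tangent sets along chords. Section 3 reduces the existence of weak epiderivatives to a property of scalarizations. Sections 4 and 5 treat single-valued and set-valued maps, respectively. Section 6 gives the consequences for the dual problems of [7].

## 2 Preliminaries and Higher Order Tangent Sets along Chords

Let $X$ be a real normed space, $Y\neq\{0\}$ a real Banach space, and $C\subset Y$ a closed pointed convex cone with $\operatorname{int}C\ne\emptyset$ and dual cone $C^*$. Fix $e\in\operatorname{int}C$ and put
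$$\Lambda=\{\lambda\in C^*\mid\lambda(e)=1\}.$$
This set is convex and weak\* compact, and it generates $C^*$. A vector $y$ lies in $C$ (resp. $\operatorname{int}C$) if and only if $\lambda(y)\ge0$ (resp. $\lambda(y)>0$) for all $\lambda\in\Lambda$. We write $\mathbb S^m$ for the real symmetric $m\times m$ matrices, with $\langle A,A'\rangle=\operatorname{tr}(AA')$, and $\mathbb S^m_+$ for the positive semidefinite ones.

A map $F:X\to2^Y$ is $C$-convex if $\operatorname{epi}F=\{(x,y)\mid y\in F(x)+C\}$ is convex.

**Definition 2.1** *A map $F:X\to2^Y$ is admissible if it is $C$-convex, has nonempty compact values and is continuous for the Hausdorff distance. Its scalarizations are*
$$\varphi_\lambda(x)=\min\{\lambda(y)\mid y\in F(x)\},\qquad\lambda\in C^*\setminus\{0\}.$$
*It is nondegenerate if none of them is affine on $X$.*

A single-valued admissible map is just a continuous $C$-convex map, and then $\varphi_\lambda=\lambda F$. In general $\varphi_\lambda(x)$ is convex and continuous in $x$, and concave in $\lambda$. It is weak\* continuous in $\lambda\in\Lambda$, because $\Lambda$ is bounded and $F(x)$ is compact. Continuity of $F$ shows that $(x,y+e)\in\operatorname{int}\operatorname{epi}F$ whenever $y\in F(x)$.

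We need the following familiar fact.

**Lemma 2.1** *If a convex function $\varphi:X\to\mathbb R$ is affine on one line with direction $v$, then*
$$\varphi(x+tv)=\varphi(x)+t(\varphi(v)-\varphi(0))\qquad\text{for all }x\in X,\ t\in\mathbb R.$$
*Hence these vectors $v$ form a subspace $N(\varphi)$, and $\varphi$ is affine on each translate of $N(\varphi)$.*

*Proof.* Let $\varphi(x_0+tv)=\varphi(x_0)+ct$. Convexity gives $\varphi(x+tv)-ct\le\frac12\varphi(2x-x_0)+\frac12\varphi(x_0)$. The left side is convex in $t$ and bounded above, so it is constant. □

We write $N_\lambda=N(\varphi_\lambda)$.

**Definition 2.2** ([1]) *Let $K$ be a subset of a normed space and $z\in K$. The $m$th-order contingent set $T_K^{(m)}(z,d_1,\dots,d_{m-1})$ and adjacent set $T_K^{\flat(m)}(z,d_1,\dots,d_{m-1})$ are, respectively, the upper and lower Kuratowski limits as $h\to0^+$ of*
$$h^{-m}(K-z-hd_1-\cdots-h^{m-1}d_{m-1}).$$

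For convex sets and chord directions the two sets coincide [5]. The next formula identifies them. The case $m=2$ is essentially in Cominetti [13].

**Proposition 2.1** *Let $K$ be convex, $z_0,\dots,z_{m-1}\in K$ and $\bar z=\frac1m\sum_iz_i$. Then both $m$th-order tangent sets of $K$ at $(z_0,z_1-z_0,\dots,z_{m-1}-z_0)$ equal $\operatorname{cl}\operatorname{cone}(K-\bar z)$.*

*Proof.* We may take $z_0=0$. Put $K'=\operatorname{cone}K+\operatorname{span}\{z_1,\dots,z_{m-1}\}$. All the quotients in Definition 2.2 lie in $K'$. Conversely, let $w=tz+\sum a_iz_i$ with $t\ge0$ and $z\in K$. Then
$$\sum_{i=1}^{m-1}h^iz_i+h^mw=\sum_{i=1}^{m-1}(h^i+a_ih^m)z_i+th^mz\in K$$
for small $h>0$, since the coefficients are nonnegative with sum at most one. So both tangent sets equal $\operatorname{cl}K'$.

Clearly $K-\bar z\subset K'$. Since $\bar z\pm z_i/m\in K$, the convex cone $\operatorname{cone}(K-\bar z)$ contains each $\pm z_i$. It therefore contains $\bar z$ and $K$, and so it equals $K'$. □

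## 3 Higher Order Weak Epiderivatives along Chords

For $P\subset Y$, let $\operatorname{WMin}_CP=\{y\in P\mid P\cap(y-\operatorname{int}C)=\emptyset\}$. The set $P$ has the *weak domination property* if $P\subset\operatorname{WMin}_CP+(\operatorname{int}C\cup\{0\})$.

**Definition 3.1** ([7]) *Let $F$ be admissible and $z_i=(x_i,y_i)\in\operatorname{epi}F$ for $0\le i\le m-1$, with $y_0\in F(x_0)$. Put*
$$P(x)=\{y\mid(x,y)\in T^{\flat(m)}_{\operatorname{epi}F}(z_0,z_1-z_0,\dots,z_{m-1}-z_0)\}.$$
*The $m$th-order weak epiderivative of $F$ at $z_0$ in the directions $z_i-z_0$ is*
$$D_w^{(m)}F[z_0,\dots,z_{m-1}](x)=\operatorname{WMin}_CP(x).$$

By Proposition 2.1, the adjacent and contingent versions agree.

**Proposition 3.1** *In the setting of Definition 3.1, consider the condition*
$$\text{for some }\lambda\in\Lambda,\quad\lambda(y_i)=\varphi_\lambda(x_i)\text{ for all }i\text{ and }\varphi_\lambda\text{ is affine on }\operatorname{conv}\{x_0,\dots,x_{m-1}\}.\tag{1}$$
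*If (1) holds, then for every $x\in X$ the epiderivative is nonempty and $P(x)$ has the weak domination property. Otherwise $P(x)=Y$ and the epiderivative is empty for every $x$.*

*Proof.* Let $(\bar x,\bar y)$ be the barycentre of the $z_i$. For $\lambda\in\Lambda$,
$$\lambda(\bar y)\ge\frac1m\sum_i\varphi_\lambda(x_i)\ge\varphi_\lambda(\bar x).$$
The second inequality is an equality exactly when $\varphi_\lambda$ is affine on the convex hull. Thus (1) says that $\lambda(\bar y)=\varphi_\lambda(\bar x)$ for some $\lambda\in\Lambda$.

Suppose that this holds, and take $\xi\in\partial\varphi_\lambda(\bar x)$. Then
$$\lambda(y-\bar y)\ge\xi(x-\bar x)\qquad\text{for all }(x,y)\in\operatorname{epi}F.\tag{2}$$
By Proposition 2.1, $\lambda\ge\xi(x)$ on $P(x)$. Also $P(x)$ is closed, contains $F(\bar x+x)-\bar y$, and satisfies $P(x)+C=P(x)$. So for each $y\in P(x)$ there is a largest $t\ge0$ with $y-te\in P(x)$. This point is weakly minimal, since otherwise $t$ could be increased. The first assertion follows.

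Next suppose that $(\bar x,\bar y)\notin\operatorname{int}\operatorname{epi}F$. Separation gives $(\xi,\lambda)\ne0$ satisfying (2). Here $\lambda\in C^*$, and $\lambda\ne0$ because $F$ has nonempty values on all of $X$. Taking $x=\bar x$ gives (1). Hence, if (1) fails, the barycentre is an interior point and $P(x)=Y$. □

**Remark 3.1** Let $F$ be single-valued and $c=\bar y-F(\bar x)\in C$. Proposition 2.1 gives $P(x)-tc\subset P(x)$ for $t\ge0$. If $P(x)$ is minorized, as in [7, Theorem 3.1], then $-c\in C$. So $c=0$, and $F$ is affine on the convex hull of the $x_i$.

**Definition 3.2** *An admissible map $F$ has $m$th-order weak epiderivatives along all chords if, for all $x_0,\dots,x_{m-1}\in X$, there are $y_i\in F(x_i)$ such that $D_w^{(m)}F[(x_0,y_0),\dots,(x_{m-1},y_{m-1})]$ has nonempty values. The supremum of these $m$ is denoted by $\operatorname{ord}F$.*

By Proposition 3.1, $\operatorname{ord}F\ge m$ if and only if on the convex hull of any $m$ points some $\varphi_\lambda$ is affine. In particular, $\operatorname{ord}F\ge1$. For a finite-dimensional subspace $V\subset X$, put
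$$\Lambda_V=\{\lambda\in\Lambda\mid V\subset N_\lambda\}.$$

**Proposition 3.2** *Let $F$ be admissible.*

**(i)** *If $\Lambda_V=\emptyset$, then every $x\in X$ lies in a simplex in $x+V$, with $\dim V+1$ vertices, on which no $\varphi_\lambda$ is affine.*

**(ii)** *$\operatorname{ord}F=\inf\{\dim V\mid\Lambda_V=\emptyset\}$. This number is finite if and only if $F$ is nondegenerate.*

*Proof.* (i) Let $\Sigma\subset V$ be a simplex which is a neighborhood of $0$ in $V$. The sets $\{\lambda\in\Lambda\mid\varphi_\lambda\text{ is affine on }x+j\Sigma\}$, $j=1,2,\dots$, are weak\* compact and decreasing. Their intersection is $\Lambda_V$ by Lemma 2.1. So one of them is empty.

(ii) If $\Lambda_V=\emptyset$, then (i) gives $\operatorname{ord}F\le\dim V$. If $\Lambda_V\ne\emptyset$ whenever $\dim V<m$, then taking $V=\operatorname{span}\{x_i-x_0\}$ gives $\operatorname{ord}F\ge m$. Finally, $\Lambda_V\cap\Lambda_{V'}=\Lambda_{V+V'}$. By compactness, the sets $\Lambda_V$ are all nonempty if and only if they have a common point, that is, if and only if $F$ is degenerate. □

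The main tool is an averaged Hessian. Let $r=\operatorname{ord}F<\infty$. Choose an $r$-dimensional subspace $W$ with $\Lambda_W=\emptyset$, and identify it with $\mathbb R^r$. Take a simplex $\Sigma\subset W$ as in Proposition 3.2(i), and a function $\rho\in C_c^\infty(W)$ with $\rho\ge0$, $\rho>0$ on $\Sigma$ and $\int\rho=\frac12$. Define
$$H_\lambda=\int_W\varphi_\lambda(x)\,\nabla^2\rho(x)\,dx\in\mathbb S^r.\tag{3}$$

**Lemma 3.1** *Every $H_\lambda$, $\lambda\in\Lambda$, is positive semidefinite and nonzero. For each unit vector $a\in W$, the set $\Lambda_{a^\perp}$ is nonempty, and*
$$H_\lambda=(\operatorname{tr}H_\lambda)\,aa^T\qquad\text{for all }\lambda\in\Lambda_{a^\perp}.$$

*Proof.* The distributional Hessian of a convex function is a positive semidefinite matrix-valued measure [14, Section 6.3], and $H_\lambda$ is the integral of $\rho$ against it. If $H_\lambda=0$, this measure vanishes on the interior of $\Sigma$. Then $\varphi_\lambda$ is affine on $\Sigma$, a contradiction.

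Since $\dim a^\perp=r-1$, we have $\Lambda_{a^\perp}\neq\emptyset$. For $v\in N_\lambda\cap W$ the derivative $\partial_v\varphi_\lambda$ is constant, so $H_\lambda v=0$. This gives the formula. □

## 4 Higher Order Existence for Single-Valued Maps

In this section we first characterize the cones which allow order $m$, and then study the maps.

**Definition 4.1** *The cone $C$ has an $\mathbb S^m_+$-section if there is a linear map $\Phi:\mathbb S^m\to Y$ with $\Phi^{-1}(C)=\mathbb S^m_+$ and $\Phi(I)\in\operatorname{int}C$.*

Such a map is injective, since its kernel is a subspace contained in $\mathbb S^m_+$.

**Theorem 4.1** (Existence) *Let $1\le m\le\dim X$. The following statements are equivalent:*

**(i)** *there is a nondegenerate continuous $C$-convex map $F:X\to Y$ with $\operatorname{ord}F\ge m$;*

**(ii)** *$C$ has an $\mathbb S^m_+$-section;*

**(iii)** *there is a continuous $C$-convex quadratic map $F:X\to Y$ with $\operatorname{ord}F=m$.*

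*In particular, (i) implies $\dim Y\ge m(m+1)/2$.*

*Proof.* (i)⇒(ii). With $r=\operatorname{ord}F$ and $W,\rho$ as in (3), define
$$\Phi(A)=\int_W\langle A,\nabla^2\rho(x)\rangle F(x)\,dx,\qquad A\in\mathbb S^r.\tag{4}$$
Then $\lambda(\Phi(A))=\langle A,H_\lambda\rangle$. By Lemma 3.1, $\Phi(\mathbb S^r_+)\subset C$ and $\Phi(I)\in\operatorname{int}C$. If $\Phi(A)\in C$, then choosing $\lambda\in\Lambda_{a^\perp}$ gives $a^TAa\ge0$ for every unit vector $a$. So $\Phi$ defines an $\mathbb S^r_+$-section. Composing it with $A\mapsto\operatorname{diag}(A,\frac{\operatorname{tr}A}{m}I_{r-m})$ gives an $\mathbb S^m_+$-section.

(ii)⇒(iii). Let $T:X\to\mathbb R^m$ be a continuous linear surjection, and put $F(x)=\Phi(Tx(Tx)^T)$. For $\lambda\in\Lambda$ write $\lambda\Phi=\langle\cdot,M_\lambda\rangle$, where $M_\lambda\in\mathbb S^m_+\setminus\{0\}$. Then $\varphi_\lambda(x)=(Tx)^TM_\lambda Tx$. So $F$ is $C$-convex, and $\Lambda_V=\emptyset$ whenever $T(V)=\mathbb R^m$.

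Now let $\dim V<m$, and let $\Pi$ be the orthogonal projector onto $T(V)$. Since $\Pi-\varepsilon I\notin\mathbb S^m_+$ for $\varepsilon>0$, the point $\Phi(\Pi)$ lies on the boundary of $C$. Hence $\langle\Pi,M_\lambda\rangle=0$ for some $\lambda\in\Lambda$, and this $\varphi_\lambda$ vanishes on $V$. Proposition 3.2 gives $\operatorname{ord}F=m$.

(iii)⇒(i). This follows from Proposition 3.2(ii). □

Below, a function on $X$ is called a polynomial of degree at most $d$ if its restriction to every finite-dimensional subspace is one. Step 1 of the next proof uses the classical difference operator argument for sums of ridge functions; see [15].

**Theorem 4.2** (Polynomial scalarizations) *Let $\dim Y=p<\infty$, and let $F:X\to Y$ be continuous, $C$-convex and nondegenerate, with $2\le m\le\operatorname{ord}F$. Let $d$ be the largest even integer with $\binom{m+d-1}{d}\le p$, and put*
$$L=\{\lambda\in Y^*\mid\lambda F\text{ is a polynomial of degree at most }d\}.$$
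*Then $\dim L\ge m(m+1)/2$, and $L\cap\Lambda_V\ne\emptyset$ for every subspace $V$ with $\dim V<m$.*

*Proof.* Fix $V$, and take $W$ as in (3). Among the finite-dimensional subspaces $X_0\supset V+W$, choose one for which the space $L$ associated with $F|_{X_0}$ has least dimension. Enlarging $X_0$ does not change that space, so it equals $L$. Also $F|_{X_0}$ has the same order as $F$. We may therefore assume $\dim X<\infty$.

Put $k=m-1$. For $\mathbf v=(v_1,\dots,v_k)\in X^k$, let $\Lambda_{\mathbf v}=\Lambda_{\operatorname{span}\{v_1,\dots,v_k\}}$, which is nonempty. For an open set $U\subset X^k$, let $E(U)$ be the span of $\bigcup_{\mathbf v\in U}\Lambda_{\mathbf v}$. Inside an arbitrary nonempty open subset of $X^k$, choose a nonempty open set $U$ for which $E=E(U)$ has least dimension. Then
$$E(U')=E\qquad\text{for every nonempty open }U'\subset U.\tag{5}$$

*Step 1: $\lambda F$ is a polynomial for every $\lambda\in E$.* Write $\Delta_vf(x)=f(x+v)-f(x)$, and fix $\mathbf v\in U$. By (5), $\lambda$ is a linear combination of functionals $\lambda_j\in\Lambda_{\mathbf v^j}$, $1\le j\le p$, with the $\mathbf v^j$ as close to $\mathbf v$ as we wish. By Lemma 2.1, $\Delta_{tv_1^j}(\lambda_jF)$ is constant. Since difference operators commute,
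$$\Delta_{tv_1}\Delta_{tv_1^1}\cdots\Delta_{tv_1^p}(\lambda F)=0\qquad\text{for all }t\in\mathbb R.$$
Letting $\mathbf v^j\to\mathbf v$ gives $\Delta_{tv_1}^{p+1}(\lambda F)=0$. By Fréchet's theorem on continuous solutions of this equation, $\lambda F$ is a polynomial of degree at most $p$ on every line parallel to $v_1$. The vectors $v_1$ fill an open set, which contains a basis of $X$. Lagrange interpolation in each coordinate of this basis shows that $\lambda F$ is a polynomial.

*Step 2: the degree.* Let $q$ be the largest degree of $\lambda F$ for $\lambda\in E$. Since $E$ is spanned by elements of $\Lambda$, $q$ is the degree of a nonaffine convex polynomial. So $q$ is even and $q\ge2$. Let $\mathcal P$ be the space of the homogeneous parts of degree $q$ of the polynomials $\lambda F$, $\lambda\in E$. On $\mathcal P$ consider the linear map
$$R(\mathbf v)f=(\partial_{v_1}f,\dots,\partial_{v_k}f).$$

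By (5), for a dense set of $\mathbf v\in U$ there is $\lambda\in\Lambda_{\mathbf v}$ with $\deg\lambda F=q$. The derivatives $\partial_{v_i}(\lambda F)$ are constant, so the leading part of $\lambda F$ lies in $\ker R(\mathbf v)$. Hence all minors of $R(\mathbf v)$ of order $\dim\mathcal P$ vanish identically, being polynomials in $\mathbf v$. Solving over the field of rational functions and clearing denominators, we obtain a nonzero polynomial map $\mathbf v\mapsto f_{\mathbf v}\in\mathcal P$ with $R(\mathbf v)f_{\mathbf v}=0$.

Since $\dim X\ge m$, there are linearly independent $w_0,\dots,w_k$ with $f_{(w_1,\dots,w_k)}(w_0)\ne0$. For $s\in\mathbb R^k$, put $\mathbf v(s)=(w_1-s_1w_0,\dots,w_k-s_kw_0)$. The form $f_{\mathbf v(s)}$ is constant along each $w_i-s_iw_0$. Therefore
$$f_{\mathbf v(s)}(t_0w_0+\cdots+t_kw_k)=f_{\mathbf v(s)}(w_0)\,(t_0+s_1t_1+\cdots+s_kt_k)^q.$$
The first factor is nonzero for $s$ near $0$. For these $s$, the powers on the right span all forms of degree $q$ in $m$ variables, as differentiation in $s$ shows. Thus
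$$\binom{m+q-1}{q}\le\dim\mathcal P\le\dim E\le p.$$
It follows that $q\le d$, $E\subset L$ and $\dim L\ge m(m+1)/2$.

*Step 3: all subspaces.* We have shown that $L\cap\Lambda_{\mathbf v}\ne\emptyset$ for a dense set of $\mathbf v\in X^k$. The relation $v\in N_\lambda$ is closed in $(v,\lambda)$, because it means that $\lambda(F(tv)+F(-tv)-2F(0))=0$ for all $t$. Since $L\cap\Lambda$ is compact, the conclusion holds for all $\mathbf v$. □

**Theorem 4.3** (Rigidity) *Let $m\ge2$ and $\dim Y=m(m+1)/2$. If $F:X\to Y$ is continuous, $C$-convex and nondegenerate with $\operatorname{ord}F\ge m$, then*
$$F(x)=F_0(x)+\Phi(Tx(Tx)^T),$$
*where $F_0$ is affine, $T:X\to\mathbb R^m$ is a continuous linear surjection, and $\Phi:\mathbb S^m\to Y$ is a linear isomorphism with $\Phi(\mathbb S^m_+)=C$.*

*Proof.* Theorem 4.1 gives $\operatorname{ord}F=m$. In Theorem 4.2 we have $d=2$ and $L=Y^*$. Hence $F=F_0+Q$, where $F_0$ is affine and $Q(x)=\beta(x,x)$ for a continuous symmetric bilinear map $\beta$. The map (4) is an isomorphism, and integration by parts gives $\Phi(ww^T)=Q(w)$ for $w\in W=\mathbb R^m$. We use $\Phi$ to identify $(Y,C)$ with $(\mathbb S^m,\mathbb S^m_+)$.

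Every $Q(x)$ is positive semidefinite, and we claim that its rank is at most one. Otherwise $Q(x)+\sum_{i=1}^{m-2}w_iw_i^T$ is positive definite for suitable $w_i\in W$. Since $v\in N_\lambda$ means $\lambda(Q(v))=0$, the space $V=\operatorname{span}\{x,w_1,\dots,w_{m-2}\}$ then has $\Lambda_V=\emptyset$. This contradicts $\operatorname{ord}F=m$.

Fix $x$. If $a,w\in\mathbb R^m$ are orthogonal, then for all $t$,
$$0\le a^TQ(x+tw)a=a^TQ(x)a+2t\,a^T\beta(x,w)a.$$
So $a^T\beta(x,w)a=0$. For the standard basis $b_1,\dots,b_m$ this gives $a^T\beta(x,b_i)a=a_i\tau_i(a)$ with linear forms $\tau_i$. Taking $w=a_jb_i-a_ib_j$ shows that $\tau_i=\tau_j$. Thus there is a unique $Tx\in W$ with
$$a^T\beta(x,w)a=(a^Tw)(a^TTx)\qquad\text{for all }a,w\in\mathbb R^m.$$

The map $T$ is linear and continuous, and it is the identity on $W$. For $u=x-Tx$ we have $Tu=0$, so $\beta(u,w)=0$ and $Q(u+w)=Q(u)+ww^T$ for all $w\in W$. These matrices have rank at most one, and $m\ge2$, so $Q(u)=0$. Taking $w=Tx$ gives $Q(x)=Tx(Tx)^T$. □

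The following examples show that the degree bound is sharp and that two of the assumptions are needed.

**Example 4.1** Let $X=\mathbb R^m$ and let $d\ge2$ be even. Let $Y^*$ be the space of forms of degree $d$ on $X$, and let $F(x)\in Y$ be evaluation at $x$. Take for $C^*$ the closed convex cone generated by the powers $\ell^d$ of linear forms. It is pointed and spans $Y^*$, so $C$ is pointed and has interior points. Every scalarization is a convex form of degree exactly $d$, and $N(\ell^d)=\ker\ell$. Thus $\operatorname{ord}F=m$ and $\dim Y=\binom{m+d-1}{d}$.

**Example 4.2** Let $X=\mathbb R^m$, and let $Y$ be the space of continuous functions on the unit sphere of $X$ with the pointwise order. The map $F(x)(a)=|a^Tx|$ has order $m$. All its scalarizations are nonzero seminorms, so none is a polynomial. Hence polynomial scalarizations need not exist when $\dim Y=\infty$.

**Example 4.3** On an open simplex with barycentric coordinates $t_0,\dots,t_m$, let $F=(\max\{t_i-\frac12,0\})_{i=0}^m$ and $C=\mathbb R_+^{m+1}$. No scalarization is affine on the simplex. At each point at most one component is nonzero, so some component vanishes on the convex hull of any $m$ points. Thus (1) holds for any $m$ points of the graph, although $C$ is polyhedral. So it matters in Theorem 4.1 that $F$ is defined on all of $X$.

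## 5 Higher Order Existence for Set-Valued Maps

In this section $Y=Y^*=\mathbb R^p$ with the Euclidean norm, and $\operatorname{ext}\Lambda$ is the set of extreme points of $\Lambda$. For a set-valued map, $H_\lambda$ need not be linear in $\lambda$. It is still Lipschitz, and this leads to a different bound.

**Theorem 5.1** (Necessary condition) *If $F$ is admissible and nondegenerate and $r=\operatorname{ord}F$, then $\operatorname{ext}\Lambda$ has positive $(r-1)$-dimensional Hausdorff measure. In particular, $r\le p-1$ if $p\ge2$, and $r=1$ if $C$ is polyhedral.*

*Proof.* We use the notation of Lemma 3.1. Let $a\in W$ be a unit vector and $\lambda\in\Lambda_{a^\perp}$. Write $\lambda=\sum t_i\lambda_i$ as a convex combination of extreme points with all $t_i>0$. By concavity, $\sum t_i\varphi_{\lambda_i}-\varphi_\lambda\le0$. On $a^\perp$ this function is convex, and hence constant. A sum of convex functions is affine only if each of them is, so every $\lambda_i$ lies in $\Lambda_{a^\perp}$.

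Therefore the image of $\operatorname{ext}\Lambda$ under $\lambda\mapsto H_\lambda/\operatorname{tr}H_\lambda$ contains the $(r-1)$-dimensional manifold $\{aa^T\mid|a|=1\}$. This map is Lipschitz on $\Lambda$. Indeed, $F$ is bounded on the support of $\rho$, so $H_\lambda$ is Lipschitz by (3), and $\operatorname{tr}H_\lambda$ has a positive minimum on $\Lambda$. The first assertion follows.

For $p\ge2$, the set $\operatorname{ext}\Lambda$ lies in the relative boundary of $\Lambda$, whose Hausdorff dimension is $p-2$. For polyhedral $C$ it is finite. □

For the converse we use the concave function $h(y)=\min_{\lambda\in\Lambda}\langle\lambda,y\rangle$, which is the Gerstewitz scalarizing function up to signs. Where $h$ is differentiable, $\nabla h(y)$ is the unique minimizing element of $\Lambda$.

**Theorem 5.2** (Sufficient condition) *Let $2\le m\le\dim X$. Suppose that $h$ is of class $C^2$ near a point $y^0$ and $\operatorname{rank}\nabla^2h(y^0)\ge m-1$. Then there is an admissible map $F:X\to2^Y$ with convex values and $\operatorname{ord}F=m$.*

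*Proof.* By Proposition 3.2, composition with a continuous linear surjection $X\to\mathbb R^m$ preserves the order. So let $X=\mathbb R^m$.

There are $\delta,\kappa>0$ and a closed ball $O$ about $y^0$ such that, for $y\in O$, $|z|\le\delta$ and $\lambda\in\Lambda$,
$$\langle\lambda,y+z\rangle\ge h(y+z)\ge h(y)+\langle\nabla h(y),z\rangle-\kappa|z|^2.$$
Fix $t>0$ with $2\kappa t\le1$ and $t\operatorname{diam}\Lambda\le\delta$. Taking $z=-t(\lambda-\nabla h(y))$, we obtain
$$\sigma_y(\lambda):=\frac2t\big(\langle\lambda,y\rangle-h(y)\big)-|\lambda-\nabla h(y)|^2\ge0\qquad(y\in O,\ \lambda\in\Lambda).\tag{6}$$
The function $\sigma_y$ vanishes at $\nabla h(y)$ and has Hessian $-2I$.

By the rank assumption, there is a linear map $\pi:Y\to\mathbb R^{m-1}$ for which $\pi\circ\nabla h$ is a submersion at $y^0$. So $\pi(\nabla h(O))$ contains a cube. Composing $\pi$ with rescaled spherical coordinates gives a smooth map $a$ from $Y$ to the unit sphere of $\mathbb R^m$ which takes $\nabla h(O)$ onto the sphere. Put
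$$\psi_{x,y}(\lambda)=\langle a(\lambda),x\rangle^2+M|x|^2\sigma_y(\lambda).$$
On $\Lambda$, the Hessian of the first term with respect to $\lambda$ is bounded by a constant times $|x|^2$. We can therefore fix $M>0$ so that every $\psi_{x,y}$ is concave on $\Lambda$.

Now define
$$w(x,y,\mu)=\nabla\psi_{x,y}(\mu)+\big(\psi_{x,y}(\mu)-\langle\mu,\nabla\psi_{x,y}(\mu)\rangle\big)e,$$
$$F(x)=\operatorname{conv}\{w(x,y,\mu)\mid y\in O,\ \mu\in\Lambda\}.$$
Since $w$ is continuous, $F$ is continuous and has compact convex values. For $\lambda\in\Lambda$, concavity gives
$$\langle\lambda,w(x,y,\mu)\rangle=\psi_{x,y}(\mu)+\langle\lambda-\mu,\nabla\psi_{x,y}(\mu)\rangle\ge\psi_{x,y}(\lambda),$$
with equality for $\mu=\lambda$. Hence
$$\varphi_\lambda(x)=\langle a(\lambda),x\rangle^2+M|x|^2\min_{y\in O}\sigma_y(\lambda).$$

By (6), each $\varphi_\lambda$ is convex and nonaffine. The set $F(x)+C$ is closed and convex, so it equals $\{z\mid\langle\lambda,z\rangle\ge\varphi_\lambda(x)\text{ for all }\lambda\in\Lambda\}$. Thus $F$ is $C$-convex. For $\lambda\in\nabla h(O)$ we have $N_\lambda=a(\lambda)^\perp$, and every hyperplane through $0$ arises in this way. Proposition 3.2 gives $\operatorname{ord}F=m$. □

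For semialgebraic cones the two conditions match.

**Theorem 5.3** (Existence) *Let $C$ be semialgebraic and $1\le m\le\dim X$. A nondegenerate admissible map $F:X\to2^Y$ with $\operatorname{ord}F\ge m$ exists if and only if*
$$m\le1+\dim\operatorname{ext}\Lambda.$$
*The right side is the dimension of the union of the extreme rays of $C^*$.*

*Proof.* We use the following standard facts of semialgebraic geometry (see [16]). The dimension of a semialgebraic set equals its Hausdorff dimension and the dimension of its closure. A semialgebraic function on $\mathbb R^p$ is of class $C^2$ on a dense open semialgebraic set. The image of a semialgebraic $C^1$ map on an open set has dimension equal to the largest rank of its derivative.

Both $\operatorname{ext}\Lambda$ and $h$ are semialgebraic. So necessity follows from Theorem 5.1.

For sufficiency, let $h$ be $C^2$ on the dense open semialgebraic set $\Omega$, and put $K=\operatorname{cl}\nabla h(\Omega)\subset\Lambda$. The identity $h(y)=\min_{\lambda\in K}\langle\lambda,y\rangle$ holds on $\Omega$, and by continuity everywhere. Hence $\Lambda=\operatorname{conv}K$ and $\operatorname{ext}\Lambda\subset K$. Consequently,
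$$m-1\le\dim\operatorname{ext}\Lambda\le\dim\nabla h(\Omega)=\max_{y\in\Omega}\operatorname{rank}\nabla^2h(y).$$
Theorem 5.2 applies if $m\ge2$. For $m=1$, use Theorem 4.1 with $\Phi(t)=te$. □

**Example 5.1** If $\dim X$ is large enough, the largest orders of nondegenerate admissible maps are as follows.

| Cone $C$ | Single-valued | Set-valued |
|---|---|---|
| Polyhedral | $1$ | $1$ |
| Semialgebraic in $\mathbb R^3$, neither polyhedral nor elliptic | $1$ | $2$ |
| Lorentz cone in $\mathbb R^p$, $p\ge3$ | $2$ | $p-1$ |
| $\mathbb S^n_+$ | $n$ | $n$ |
| Positive semidefinite Hermitian $n\times n$ matrices | $n$ | $2n-1$ |

The last column follows from Theorem 5.3. The set $\operatorname{ext}\Lambda$ is, in turn, finite, one-dimensional, a $(p-2)$-sphere, a real projective space and a complex projective space.

The middle column follows from Theorem 4.1. The cone $\mathbb S^2_+$ is an elliptic cone in $\mathbb R^3$, which settles the first two rows. In the other rows the required sections are evident. Larger ones are impossible, because an $\mathbb S^m_+$-section yields a strictly increasing chain of $m+1$ faces of $C$.

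The third row also shows that the bound $p-1$ in Theorem 5.1 is attained.

## 6 Higher Order Mond-Weir and Wolfe Type Duality

Let $(Z,D)$ satisfy the same assumptions as $(Y,C)$. Let $F:X\to Y$ be continuous and $C$-convex, and let $G:X\to Z$ be continuous and $D$-convex. Consider the problem
$$\text{(SOP)}\qquad\min F(x)\quad\text{s.t.}\quad G(x)\in-D.$$
As in [7], assume that $C=\operatorname{cone}B$ for a convex set $B$ with $0\notin\operatorname{cl}B$. Then $C^\triangle(B)=\{\lambda\in C^*\mid\inf\lambda(B)>0\}$ is nonempty.

Given $u_1,\dots,u_{m-1}\in X$, abbreviate
$$F'_{\hat x}=D_w^{(m)}F[(\hat x,F(\hat x)),(u_1,F(u_1)),\dots,(u_{m-1},F(u_{m-1}))],$$
and define $G'_{\hat x}$ in the same way. A triple $(\hat x,\lambda,\mu)\in X\times C^\triangle(B)\times D^*$ is feasible for the Wolfe type dual of [7] if
$$\lambda(y)+\mu(z)\ge0\qquad\text{for all }x\in X,\ (y,z)\in F'_{\hat x}(x)\times G'_{\hat x}(x).\tag{7}$$
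It is feasible for the Mond-Weir type dual if also $\mu G(\hat x)\ge0$.

Weak duality means that, for all feasible $x$ of (SOP) and all dual feasible triples, $\lambda F(x)\ge\lambda F(\hat x)+\mu G(\hat x)$ in the Wolfe case and $\lambda F(x)\ge\lambda F(\hat x)$ in the Mond-Weir case. By [7, Theorems 4.1 and 5.1], these inequalities hold when the sets $P(x-\hat x)$ of Definition 3.1, formed for $F$ and for $G$, have the weak domination property.

**Theorem 6.1** (Weak duality) *Suppose that (SOP) is feasible and $F$ is not constant. For either dual problem of order $m$, weak duality holds for every choice of $u_1,\dots,u_{m-1}$ if and only if*
$$m\le\min\{\operatorname{ord}F,\operatorname{ord}G\}.$$

*Proof.* If the inequality holds, Proposition 3.1 gives the weak domination property, and the results just quoted apply.

Suppose that it fails. Since $\Lambda$ separates points and $C^\triangle(B)+\Lambda\subset C^\triangle(B)$, there is $\lambda\in C^\triangle(B)$ for which $\lambda F$ is not constant. This convex function is unbounded above. Fix a feasible $x_0$, and choose $x'$ with $\lambda F(x')>\lambda F(x_0)$.

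Apply Proposition 3.2 to one of $F,G$ whose order is less than $m$. It gives a simplex containing $x'$, with at most $m$ vertices, on which no scalarization of that map is affine. Some vertex $\hat x$ satisfies $\lambda F(\hat x)\ge\lambda F(x')$. Let $u_1,\dots,u_{m-1}$ be the other vertices, repeated if necessary. By Proposition 3.1, condition (7) is vacuous. Thus $(\hat x,\lambda,0)$ is feasible for both duals and violates weak duality. □

The strong duality theorem [7, Theorem 4.2] fixes points $(u_i,v_i)\in\operatorname{epi}F$, but requires the weak domination property at every base point. For analytic maps this is already restrictive.

**Theorem 6.2** (Fixed chord ends) *Let $m\ge2$, and suppose that each $\lambda F$, $\lambda\in\Lambda$, is real analytic on every line. Fix $x_0\in X$ and $z_i=(u_i,v_i)\in\operatorname{epi}F$ for $1\le i\le m-1$. Assume that, for every $\hat x\in X$, the set $P(x_0-\hat x)$ formed with $z_0=(\hat x,F(\hat x))$ has the weak domination property.*

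*Then either $F$ has an affine scalarization or $C$ has an $\mathbb S^2_+$-section. In particular, if $C=\mathbb R^p_+$, then some component of $F$ is affine.*

*Proof.* The set $Y$ does not have the weak domination property, so (1) holds for every $\hat x$. Let $v\in X$, and take $\hat x=u_1+jv$ for $j=1,2,\dots$. By compactness of $\Lambda$, some $\lambda F$ is affine on the whole ray $u_1+\mathbb R_+v$. By analyticity it is affine on the line containing this ray, so $v\in N_\lambda$. Proposition 3.2 gives $\operatorname{ord}F\ge2$, and Theorem 4.1 gives the alternative.

The sections of $\mathbb R^p_+$ are polyhedral, so for this cone some $\lambda F$ with $\lambda\in\Lambda$ is affine. Every component of $F$ which has positive weight in $\lambda$ is then affine. □

**Remark 6.1** The duality theorems of [7] assume the weak domination property, so they are consistent with Theorems 6.1 and 6.2, which describe when that assumption can hold. For example, take $C=\mathbb R^p_+$ and a feasible problem with continuous convex data and no affine objective. Then weak duality holds for all choices of the $u_i$ exactly when $m=1$.
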